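# Learning the Input Distribution From Random Labels: An Entropy Law for Encoders With a Wide Random-Feature Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks in which a trained encoder maps the input into $[0,1]^k$, and a head reads this code through an infinitely wide ReLU layer with fixed random weights and a trained readout. The labels are independent of the inputs, $k\ge4$ is fixed, and the sample size tends to infinity. With suitably scaled weight decay, we prove that the training loss converges, up to a constant, to a strictly convex $f$-divergence between the law of the code and the uniform law. This holds uniformly over regular classes of encoders, for losses that include cross-entropy. For exact memorization with bounded code densities, the minimum-norm network asymptotically maximizes a Rényi entropy of the code. For smooth positive input densities on the cube and suitable convex classes of autoregressive encoders, *every* sequence of stationary points recovers the entire input distribution. As consequences, we compute the first-layer eigenvalue transfer function in a Gaussian model and prove positive transfer when the readout is retrained on fresh data.

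## 1 Introduction

Neural networks can fit labels that carry no information [22]. Maennel et al. [15] asked which properties of the input distribution a network acquires in doing so. For Gaussian inputs, they proved by symmetry that the covariance of the first-layer weights is aligned with that of the data. They also observed that the map between the two spectra rises and then falls, and that pre-training on random labels can speed up later training.

Symmetry restricts what can be learned, but it does not show that anything is learned: an untrained isotropic layer is aligned too. A fuller answer should identify the unsupervised objective that random-label training optimizes, and say how much of the input distribution its solutions contain.

This paper gives such an answer for a trained encoder with a code of fixed dimension $k\ge4$, followed by an infinitely wide random-feature ReLU head, in the large-sample limit. The objective is an entropy, and its solutions can contain the whole distribution.

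- For a broad family of convex losses, the training loss with scaled weight decay converges to a divergence of the code from the uniform law, uniformly over admissible encoders (Theorem 1).
- For bounded code densities, the weight norm needed to memorize all labels is determined to first order by the Rényi entropy of order $1+3/k$ of the code (Theorem 2).
- For smooth positive densities on the cube and sufficiently rich convex classes of smooth autoregressive encoders, all stationary points converge to the conditional distribution functions of the data. The Jacobian determinant of the encoder is then a consistent density estimator (Theorem 3).
- For Gaussian inputs and a one-layer encoder with vanishing weight decay, the transfer function at global minimizers has a closed form (Corollary 1). In the setting of Theorem 3, pre-training speeds up the training of a new readout on fresh noisy data (Corollary 2).

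One draw of binary labels suffices, and no data augmentation is involved. Complete proofs of the theorems are in Appendices A–C.

### 1.1 Motivating example

Let the inputs have density $p(x)=1+\frac12\prod_{j=1}^4\cos(2\pi x_j)$ on $[0,1]^4$. Any three coordinates are independent and uniform, so the covariance cannot distinguish this distribution from the uniform one. Label each input by a coin flip and train the network of Section 3 to a stationary point. By Theorem 3, its encoder converges to

$$h^*(x)=\Big(x_1,\ x_2,\ x_3,\ x_4+\tfrac1{4\pi}\sin(2\pi x_4)\prod_{j\le3}\cos(2\pi x_j)\Big).$$

Since $\det\nabla h^*=p$, the network has found the hidden fourth-order interaction.

The reason is crowding. Separating two opposite labels at distance $\delta$ costs the head a squared weight norm of order $\delta^{-3}$. Where the code has density $q$, neighbors among $N$ points lie at distance about $(Nq)^{-1/k}$. This suggests a total cost proportional to $N^{1+3/k}\int q^{1+3/k}$, which is smallest for uniform $q$. To flatten the data, the encoder has to find out where they are dense.

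### 1.2 Related work

Faster training after pre-training on random labels was reported in [16, 15]. Yu and Guth [20] recently found in experiments that weight covariance accounts for only part of this transfer. Anagnostidis et al. [1] showed empirically that an encoder followed by a projector learns useful features from random labels when augmentation is used.

Maximizing the entropy of a bounded code is the Infomax principle [14, 6]. Uniform codes are an explicit target in [7] and arise from contrastive losses in [19]. Balestriero et al. [3] point out that an encoder with a prescribed output law carries the data density in its Jacobian. In those works the objective is designed to spread the codes. Here the spreading is derived from an ordinary supervised loss. The map in Theorem 3 is due to Rosenblatt [18]. The absence of spurious minima when such maps are fitted by maximum likelihood is studied in [4].

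The link between wide ReLU layers and the splines of Duchon [9] is taken from Bach [2]. Rakhlin and Zhai [17] bound the norm of noise interpolants with disjoint bumps, a device reused in Appendix B. The comparison of free and fixed boundary conditions follows the theory of subadditive Euclidean functionals [5, 21] and stochastic homogenization [8]. The link between such functionals and Rényi entropy is known for spanning graphs [10]. To our knowledge, neither the limit law for a network trained on random labels, nor its strict convexity, nor the recovery of the input distribution has been proved before.

## 2 Entropy maximization by the encoder

### 2.1 Preliminaries

The inputs $x_1,\dots,x_N\in\mathbb R^d$ are i.i.d. with $\mathbb E|x|<\infty$. The labels $y_i$ are i.i.d., independent of the inputs, and take finitely many values, each with positive probability.

Fix $k\ge4$ and put $Z=[0,1]^k$ and $\beta=1+3/k$. An *encoder* is a measurable map $h$ from the input space to $Z$. Let $\pi$ be the uniform distribution on $\mathbb S^{k-1}\times[-\sqrt k,\sqrt k]$ and let $U$ be a Euclidean space of outputs. The *head* with readout $a\in L^2(\pi;U)$ is

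$$g_a(z)=\int a(w,b)\,(w\cdot z+b)_+\,d\pi(w,b).$$

For $\lambda>0$, both $h$ and $a$ are trained on

$$\mathcal L_N(h,a)=\frac1N\sum_{i=1}^N\ell\big(g_a(h(x_i)),y_i\big)+\lambda N^{-\beta}\|a\|^2 .$$

We write $L_N(h)=\min_a\mathcal L_N(h,a)$. The factor $N^{-\beta}$ is the scale of weight decay at which the head fits individual examples.

**Assumption 1.** Each $\ell(\cdot,y)$ is convex and continuously differentiable, has infimum $0$, and is at most $C(1+|u|)^{10}$. The sum $\sum_y\ell(u,y)$ is positive and tends to infinity as $|u|\to\infty$.

With at least two labels, this covers the squared loss, and cross-entropy on logits that sum to zero.

**Definition 1 (Admissibility).** A class $\mathcal E$ of encoders is *admissible* if:

1. Each code $h(x)$ has a density $q_h$, and $\{q_h:h\in\mathcal E\}$ is relatively compact in $L^1(Z)$.
2. As $\varepsilon\to0$, the class has $\varepsilon$-nets of size $\exp(o(\varepsilon^{-1/10}))$ for the supremum distance over inputs with $|x|\le1/\varepsilon$.

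For example, take a $C^1$ network of any depth whose weights range over a compact set and whose weight gradients grow at most polynomially in $x$. It satisfies condition 2. It satisfies condition 1 if $x$ has a density and every $\nabla h$ has rank $k$ almost surely, because a local change of variables then shows that $q_h$ is $L^1$-continuous in the weights.

### 2.2 The training loss is a divergence

**Theorem 1.** *Let $k\ge4$ and $\lambda>0$, and let Assumption 1 hold. There is a Lipschitz, strictly convex function $\Phi$ on $[0,\infty)$, depending only on $k$, $\lambda$, the loss and the label distribution, such that for every admissible class $\mathcal E$, almost surely,*

$$\sup_{h\in\mathcal E}\big|L_N(h)-D(h)\big|\to0,\qquad D(h):=\int_Z\Phi(q_h(z))\,dz .$$

*If some encoder in $\mathcal E$ has a uniform code, then every sequence with $L_N(h_N)\le\inf_{\mathcal E}L_N+o(1)$ satisfies $\|q_{h_N}-1\|_{L^1}\to0$.*

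*Proof.* The norm of the head is asymptotically a local energy, so the problem splits into small boxes in which $q_h$ is nearly constant. Strict convexity comes from the scaling of this energy and uses $k>3$. See Appendix A. ∎

Thus $D(h)-\Phi(1)$ is an $f$-divergence from the uniform law. The loss, the number of classes and the weight decay affect the divergence, but the best code distribution is always the same.

### 2.3 Exact memorization

Consider $c\ge2$ classes and $U=\{u\in\mathbb R^c:\sum_ju_j=0\}$. Let $\Lambda_y=\{u\in U:u_y\ge u_j+1\text{ for all }j\ne y\}$. The cost of classifying every example with unit margin is

$$M_N(h)=\inf\big\{\|a\|^2:\ g_a(h(x_i))\in\Lambda_{y_i}\text{ for all }i\le N\big\}.$$

The Rényi entropy of order $\beta$ is $H_\beta(q)=\frac1{1-\beta}\log\int q^\beta$.

**Theorem 2.** *Let $k\ge4$ and let $\mathcal E$ be admissible with $\sup_{\mathcal E}\|q_h\|_\infty<\infty$. There is $C_*\in(0,\infty)$, depending only on $k$ and the label distribution, such that for each $h\in\mathcal E$,*

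$$N^{-\beta}M_N(h)\to C_*\int_Zq_h^\beta=C_*\,e^{-\frac3kH_\beta(q_h)}\quad\text{in probability.}$$

*If $M_N(h_N)\le(1+o(1))\inf_{\mathcal E}M_N$, then $H_\beta(q_{h_N})\to\sup_{\mathcal E}H_\beta(q_h)$ in probability.*

*Proof.* We apply Theorem 1 with small $\lambda$ and repair the remaining errors with bumps. See Appendix B. ∎

### 2.4 Mapping of eigenvalues

Let $x\sim\mathcal N(0,\Sigma_x)$, with eigenvectors $e_i$ and eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. Assume $d>k$ and $\sigma_k>\sigma_{k+1}$. Take the one-layer encoder $h_W(x)=\Psi(Wx)$, where the activation $\Psi$ is the standard normal distribution function. Let $W$ range over a compact set of $k\times d$ matrices of rank $k$ that contains the matrix $W_0$ with rows $e_i^T/\sigma_i$, $i\le k$.

As in [15], write $\Sigma_w=W^TW/k$ and define the transfer function by $f(\sigma_i)^2=e_i^T\Sigma_we_i$.

**Corollary 1.** *Let $W$ minimize $L_N(h_W)+\gamma\|W\|_F^2$ over this set. Almost surely, as $N\to\infty$ and then $\gamma\downarrow0$,*

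$$\Sigma_w\to\frac1k\sum_{i\le k}\sigma_i^{-2}e_ie_i^T,\qquad\text{so}\qquad f(\sigma)\to\frac{\mathbf 1\{\sigma\ge\sigma_k\}}{\sqrt k\,\sigma}.$$

*Proof.* The class is admissible, and $D(h_W)\ge\Phi(1)$ with equality exactly when $W\Sigma_xW^T=I$. By Theorem 1, accumulation points as $N\to\infty$ minimize $D(h_W)+\gamma\|W\|_F^2$. Comparison with $W_0$ shows that their accumulation points as $\gamma\downarrow0$ satisfy $W\Sigma_xW^T=I$ and $\|W\|_F\le\|W_0\|_F$.

Hence $W^TW=\Sigma_x^{-1/2}P\Sigma_x^{-1/2}$ for an orthogonal projection $P$ of rank $k$ with $\operatorname{tr}(P\Sigma_x^{-1})\le\sum_{i\le k}\sigma_i^{-2}$. The spectral gap forces $P=\sum_{i\le k}e_ie_i^T$. ∎

Here alignment holds within a single trained network. The transfer function rises, by a jump, and then falls. The fall is whitening, caused by entropy maximization. The rise occurs because weak directions are expensive to amplify. The initialization designed by hand in [15, Appendix E.3] has the same two features: it keeps the leading eigenvectors and down-weights the largest.

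## 3 Recovering the input distribution

The conclusions so far concern global minimizers. We now give an architecture for which it does not matter which stationary point the optimizer finds.

### 3.1 All stationary points learn the density

Let $d=k$ and let $x$ have a smooth positive density $p$ on the closed cube $Z$.

**Definition 2.** An encoder $h:Z\to Z$ is *autoregressive* if each $h_j$ depends only on $x_1,\dots,x_j$, has $\partial_jh_j>0$, and equals $0$ at $x_j=0$ and $1$ at $x_j=1$. We write $\mathcal K_A$ for the set of smooth autoregressive encoders with $\|h_j\|_{C^r}\le A$ and $\partial_jh_j\ge1/A$ for all $j$. Here $r=r(k)$ is an integer fixed in Appendix C.

The conditional distribution functions

$$h_j^*(x)=\int_0^{x_j}p(t\mid x_1,\dots,x_{j-1})\,dt$$

form an autoregressive encoder with $\det\nabla h^*=p$.

For a convex class $\mathcal E$, call $(h,a)$ with $h\in\mathcal E$ *stationary* if $\nabla_a\mathcal L_N(h,a)=0$ and

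$$\frac d{d\tau}\mathcal L_N\big(h+\tau(h'-h),a\big)\Big|_{\tau=0^+}\ge0\qquad\text{for all }h'\in\mathcal E .$$

Whenever projected gradient descent with fixed positive step sizes converges, its limit is stationary. This holds for any initialization and any ratio between the learning rates of encoder and head.

**Theorem 3.** *Let $k\ge4$, $\lambda>0$ and $A$ be fixed, and let Assumption 1 hold. Let $\mathcal E_N=\mathcal E_{N,1}\times\dots\times\mathcal E_{N,k}\subset\mathcal K_A$ be products of convex sets that contain encoders $h^*_N\to h^*$ in $C^1$. Almost surely, every sequence $(h_N,a_N)$ of stationary points over $\mathcal E_N$ satisfies*

$$h_N\to h^*\ \text{ in }C^1(Z),\qquad\sup_{x\in Z}\big|\det\nabla h_N(x)-p(x)\big|\to0 .$$

*Proof.* We show that $L_N$ is semiconvex with a constant independent of $N$, so stationarity passes to the limit $D$. Jensen's inequality then identifies the coordinates one at a time. See Appendix C. ∎

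A concrete instance is the masked residual layer

$$h_j(x)=x_j+x_j(1-x_j)\sum_{i\le n_N}\theta_{ji}\tanh(w_{ji}\cdot x_{\le j}+b_{ji}).$$

Here $(w_{ji},b_{ji})$ are fixed i.i.d. Gaussian weights, the width $n_N$ tends to infinity at any rate, and $\theta$ is trained subject to $h\in\mathcal K_A$. The hidden units almost surely span a dense subspace of $C^r$ [12], and $(h_j^*-x_j)/(x_j(1-x_j))$ is smooth. So the theorem applies to every smooth positive $p$ once $A$ is large enough.

The trained encoder is also a generative model: applying $h_N^{-1}$ to uniform noise produces samples with density $\det\nabla h_N$.

### 3.2 Entropy maximization gives positive transfer

Maennel et al. summarize training speed by an area under the learning curve. We use a discounted area under the loss curve.

Draw $N$ fresh inputs from $p$ with targets $f_0(x)+\xi$. Here $f_0$ is smooth and $\xi$ is independent, nonconstant noise with finitely many values. The case $f_0=0$ gives fresh random labels. Freeze the encoder $h$, reset $a$ to zero, and run gradient flow in $a$ on the mean squared error. Let $\mathrm{Err}_N(\tau)$ be this error at time $\tau N^\beta/4$. For $\lambda'>0$, put

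$$\mathrm{Area}_N(h)=\int_0^\infty\lambda'e^{-\lambda'\tau}\,\mathrm{Err}_N(\tau)\,d\tau .$$

**Corollary 2.** *Let $h_N$ be pre-trained as in Theorem 3. For every $\lambda'>0$ and every fixed $h\in\mathcal K_A$ other than $h^*$, almost surely,*

$$\lim_N\mathrm{Area}_N(h_N)<\lim_N\mathrm{Area}_N(h).$$

*Proof.* Let $\mathbf K$ be the Gram matrix of the hidden features of the head, and $\mathbf y$ the vector of targets. Then $\mathrm{Err}_N(\tau)=\frac1N\mathbf y^Te^{-\tau N^{\beta-1}\mathbf K}\mathbf y$, so

$$\mathrm{Area}_N(h)=\tfrac{\lambda'}N\,\mathbf y^T(\lambda'+N^{\beta-1}\mathbf K)^{-1}\mathbf y .$$

This equals $L_N(h)$ for these targets, the squared loss and $\lambda=\lambda'$. Its square root is a norm of $\mathbf y$.

By Claim 1(b) below, $f_0\circ h^{-1}$ is represented by a readout whose norm is bounded uniformly over $\mathcal K_A$. Removing $f_0$ therefore changes the square root by $O(N^{-\beta/2})$. The class $\mathcal K_A$ is admissible, so Theorem 1 gives $\mathrm{Area}_N(h)\to\int\tilde\Phi(q_h)$ uniformly on it, with $\tilde\Phi$ strictly convex. By Theorem 3 the limit along $h_N$ is $\tilde\Phi(1)$. No autoregressive encoder other than $h^*$ has a uniform code (Appendix C), so Jensen's inequality is strict for $h$. ∎

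Since the readout is reset and all codes lie in the same cube, this gain cannot be attributed to a growth in scale.

## 4 Concluding remarks

For an encoder with a wide random-feature ReLU head, training on random labels is asymptotically entropy maximization. This one principle yields alignment and whitening in a Gaussian model, and density estimation and positive transfer for autoregressive encoders.

The results have clear limits. The hidden layer of the head is infinitely wide and is not trained. If it were trained, its norm would no longer be local, and we do not know whether the uniform code would remain optimal. The code dimension is fixed and no rate is proved. The argument needs the sample to fill the cube, so it should only become accurate when $N$ is exponential in $k$. Finally, Corollary 2 concerns the training speed of the readout. It does not address test accuracy or the negative transfer observed in [15].

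## A Proof of Theorem 1

The functions $g_a$ on $Z$, with norm $\|g\|=\min\{\|a\|:g_a=g\}$, form a reproducing kernel Hilbert space $\mathcal H$. By [2, Proposition 3], its kernel in each output coordinate is

$$K(z,z')=\frac k6+\frac{z\cdot z'}{2k}+c_0|z-z'|^3,\qquad c_0>0. \tag{1}$$

The definition gives $\sup|g|+\mathrm{Lip}(g)\le C\|g\|$. The choices $a=b$ and $a=w_j$ show that $\mathcal H$ contains the affine functions.

Let $n$ be the odd number in $\{k,k+1\}$, regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^n$, and put $m=(n+3)/2$. With a constant $\kappa>0$ chosen below, define

$$J_\Omega(G)=\kappa\int_\Omega|\nabla^mG|^2,\qquad J=J_{\mathbb R^n}.$$

Dilating the function and its domain by a factor $R$ multiplies this energy by $R^{-3}$. Since $m>n/2$, the space $H^m$ of a cube embeds compactly into $H^{m-1}$ and into the continuous functions on the closed cube.

For a cube $Q\subset\mathbb R^k$, let $Q^+$ be the open $n$-dimensional cube with the same center and side. For a finite set $\omega$ of labelled points in $Q$ and $t>0$, consider

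$$\sum_{(z,y)\in\omega}\ell(G(z),y)+tJ_{Q^+}(G).$$

Let $F_t^-(Q,\omega)$ be its infimum over $G\in H^m(Q^+)$, and $F_t^+(Q,\omega)$ its infimum over $G\in C_c^\infty(Q^+)$. With $B=\max_y\ell(0,y)$, we have $0\le F^-\le F^+\le B|\omega|$. Put

$$\varphi_R^\pm(t)=R^{-k}\,\mathbb E\,F_t^\pm\big([0,R)^k,\omega\big),$$

where $\omega$ is a randomly labelled Poisson process of unit intensity.

The theorem rests on three claims.

**Claim 1.** *For a suitable $\kappa$:*

*(a) For $g\in\mathcal H$ and finite $S\subset Z$, we have $\inf\{J(G):G\in C_c^\infty(\mathbb R^n),\ G=g\text{ on }S\}\le\|g\|^2$.*

*(b) For each $\eta>0$ there is $C_\eta$ such that every $G\in C_c^\infty(\mathbb R^n)$ has $G|_Z\in\mathcal H$ and*

$$\|G|_Z\|^2\le(1+\eta)J(G)+C_\eta\sup_Z|G|^2 .$$

**Claim 2.** *As $R\to\infty$, both $\varphi_R^-(t)$ and $\varphi_R^+(t)$ converge to the same limit $\varphi(t)\in(0,B]$. The function $\varphi$ is concave and nondecreasing, and $\varphi(0^+)=0$.*

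**Claim 3.** *The function $\Phi(\rho)=\rho\,\varphi(\lambda\rho^{3/k})$, with $\Phi(0)=0$, is Lipschitz and strictly convex. The function $\Gamma(w)=w\,\Phi(1/w)$ is strictly convex on $(0,\infty)$.*

*Proof of Claim 1.* It suffices to treat scalar outputs. Let $\mathcal A$ be the space of finitely supported signed measures on $Z$ that annihilate all affine functions. Write $K\alpha=\int K(z,\cdot)\,d\alpha(z)$.

By homogeneity and rotation invariance, $|\zeta|^3$ is a positive multiple of the convergent integral

$$\int_{\mathbb R^n}\Big(\cos(\xi\cdot\zeta)-1+\tfrac12(\xi\cdot\zeta)^2\Big)|\xi|^{-2m}\,d\xi .$$

Insert this in (1). For $\alpha\in\mathcal A$ the polynomial terms cancel, so $\|K\alpha\|^2$ is a fixed positive multiple of $\int|\hat\alpha|^2|\xi|^{-2m}d\xi$. The functions $|\xi|^m\hat G$ with $G\in C_c^\infty$ are dense in $L^2$. By Plancherel's theorem we can therefore fix $\kappa$ so that

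$$\sup\{\alpha(G)^2:G\in C_c^\infty,\ J(G)\le1\}=\|K\alpha\|^2\qquad(\alpha\in\mathcal A). \tag{2}$$

For finitely supported $\alpha\notin\mathcal A$ the supremum is infinite, since an affine function cut off smoothly at radius $R$ has energy $O(1/R)$.

(a) The function $I(u)=\inf\{J(G):G\in C_c^\infty,\ G|_S=u\}$ is a nonnegative quadratic form on $\mathbb R^S$. Its conjugate $\sup_u(2\alpha(u)-I(u))$ is the left side of (2). By finite-dimensional duality,

$$I(g|_S)\le\sup_{\alpha\in\mathcal A}\big(2\langle K\alpha,g\rangle-\|K\alpha\|^2\big)\le\|g\|^2 .$$

(b) By (2) and the Riesz theorem, there is $g_0$ in the closure of $K\mathcal A$ with $\|g_0\|^2\le J(G)$ and $\alpha(g_0)=\alpha(G)$ for all $\alpha\in\mathcal A$. So $G-g_0$ is affine on $Z$, and $G|_Z\in\mathcal H$. Affine functions are orthogonal to $K\mathcal A$. Writing $\Pi$ for the orthogonal projection onto them, we get

$$\|G|_Z\|^2\le J(G)+\|\Pi(G|_Z)\|^2 .$$

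If (b) failed, there would be $G_j$ with $\|G_j|_Z\|=1$, $J(G_j)\le(1+\eta)^{-1}$ and $\sup_Z|G_j|\to0$. These converge weakly to zero in $\mathcal H$. Since $\Pi$ has finite rank, $\Pi(G_j|_Z)\to0$, which contradicts the last inequality. ∎

*Proof of Claim 2.*

**Existence of the limits.** Tile a large cube by cubes of side $R$, up to a boundary layer. Restricting functions shows that $F^-$ of the large cube is at least the sum over the tiles. Adding compactly supported functions shows that $F^+$ is at most the sum over the tiles, plus $B$ for each point in the layer. Hence

$$\varphi_R^-\to\varphi^-:=\sup_R\varphi_R^-,\qquad\varphi_R^+\to\varphi^+:=\inf_R\varphi_R^+ .$$

**Rescaling.** For $\rho=1,2,\dots$, let $\omega_\rho$ be the union of the first $\rho$ members of a sequence of independent labelled Poisson processes of unit intensity on $Z$. Put $F^\pm(\rho)=F^\pm_{t\rho^{-3/k}}(Z,\omega_\rho)$. By scaling, $\mathbb EF^\pm(\rho)/\rho\to\varphi^\pm(t)$.

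Almost surely, the measures $\omega_\rho/\rho$ converge weakly to the product of Lebesgue measure and the label distribution. Fix such a realization.

**A compactness property.** Let $G_\rho\in H^m(Z^+)$ have total loss $O(\rho)$ on $\omega_\rho$. We show:

$(*)$ If $s_\rho\to\infty$ and $G_\rho/s_\rho\rightharpoonup G_\infty$ in $H^m$ along a subsequence, then $G_\infty=0$ on $Z$.

The convergence is uniform. Suppose $G_\infty(z_0)\ne0$ for some $z_0\in Z$. By Assumption 1 there are $s_0>0$ and $y$ with $\ell(s_0G_\infty(z_0),y)>B+1$. So $\ell(s_0G_\rho(z)/s_\rho,y)\ge B+1$ on a fixed neighborhood of $z_0$ for large $\rho$. By convexity, $\ell(G_\rho(z),y)\ge s_\rho/s_0$ there. The neighborhood contains at least $c\rho$ points with label $y$, which contradicts the bound on the loss. This proves $(*)$.

Let $P_0$ be the space of polynomials of degree less than $m$ that vanish on $Z$. Subtracting one changes neither loss nor energy, so we may assume $G_\rho\perp P_0$ in $H^m(Z^+)$. Then

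$$\|G_\rho\|_{H^m}=O\big(1+J_{Z^+}(G_\rho)^{1/2}\big). \tag{3}$$

Otherwise, take $s_\rho=\|G_\rho\|_{H^m}$ along a subsequence on which the ratio diverges. The functions $G_\rho/s_\rho$ have vanishing energy. A further subsequence thus converges strongly to a polynomial of degree less than $m$ that has norm one and is orthogonal to $P_0$. By $(*)$ it lies in $P_0$, a contradiction.

**Equality of the limits.** Choose $G_\rho\perp P_0$ within $1$ of the infimum $F^-(\rho)$. Its loss is $O(\rho)$ and its energy is $O(\rho^\beta)$. Put $s_\rho=\rho^{\beta/2}$. By (3), every subsequence has a further subsequence along which $G_\rho/s_\rho\rightharpoonup G_\infty$.

By $(*)$, the function $\tilde G_\rho=G_\rho-s_\rho G_\infty$ agrees with $G_\rho$ on $Z$. Weak convergence gives

$$J_{Z^+}(\tilde G_\rho)=J_{Z^+}(G_\rho)-\rho^\beta J_{Z^+}(G_\infty)+o(\rho^\beta),\qquad\|\tilde G_\rho\|_{H^{m-1}}=o(\rho^{\beta/2}).$$

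Fix $\chi\in C_c^\infty(Z^+)$ with $0\le\chi\le1$. The Leibniz rule and convexity of the loss yield

$$J(\chi\tilde G_\rho)\le J_{Z^+}(G_\rho)+o(\rho^\beta),\qquad\ell(\chi\tilde G_\rho,y)\le\ell(G_\rho,y)+B(1-\chi)\ \text{ on }Z .$$

The function $\chi\tilde G_\rho$ is an $H^m$-limit of functions in $C_c^\infty(Z^+)$. So along the subsequence

$$\limsup\frac{F^+(\rho)-F^-(\rho)}\rho\le B\int_Z(1-\chi),$$

and the right side can be made arbitrarily small. Thus $(F^+(\rho)-F^-(\rho))/\rho\to0$ almost surely. This ratio is at most $B|\omega_\rho|/\rho$, which is uniformly integrable. Hence $\varphi^+=\varphi^-=:\varphi$.

**Positivity.** If $\varphi(t)=0$, then $F^-(\rho)=0$ almost surely for all $\rho$, because $\varphi^-$ is a supremum. Choose $G_\rho\perp P_0$ with loss and energy at most $1$. By (3), a subsequence converges uniformly to some $G$. The loss divided by $\rho$ then tends to $\int_Z\mathbb E\,\ell(G(z),y)\,dz$, which is positive by Assumption 1. This is a contradiction.

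**Shape.** Each $F_t^\pm$ is an infimum of nondecreasing affine functions of $t$, so $\varphi$ is concave and nondecreasing. The points of a Poisson sample are almost surely distinct and interior, and each $\ell(\cdot,y)$ has infimum zero. So $F_t^+\to0$ as $t\to0$, and dominated convergence gives $\varphi(t)\le\varphi_1^+(t)\to0$. ∎

*Proof of Claim 3.* The map $(G,v)\mapsto J_{Q^+}(G)/v$ is jointly convex for $v>0$. Partial minimization, expectation and limits preserve convexity, so $\psi(v)=\varphi(1/v)$ is convex. It is positive and tends to zero at infinity, so it is strictly decreasing.

Since $k>3$, the map $w\mapsto w^{3/k}$ is strictly concave. Therefore $\Gamma(w)=\psi(w^{3/k}/\lambda)$ is strictly convex.

For distinct $\rho_1,\rho_2>0$ with midpoint $\rho$, the number $1/\rho$ is the convex combination of $1/\rho_1$ and $1/\rho_2$ with weights $\rho_i/(2\rho)$. Applying $\Gamma$ gives $\Phi(\rho)<\frac12(\Phi(\rho_1)+\Phi(\rho_2))$. So the continuous function $\Phi$ is strictly convex. It is $B$-Lipschitz because $0\le\Phi(\rho)\le B\rho$. ∎

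*Proof of Theorem 1.* Fix $\varepsilon>0$.

**Truncation.** For $T>0$, let $F^{-,T}=\min(F^-,T)$. Let $F^{+,T}$ be the larger of $B|\omega|-T$ and the infimum defining $F^+$ restricted to $\sup|G|\le T$. Both quantities lie in $[0,B|\omega|]$ and tend to $F^\pm$ as $T\to\infty$. Adding a point increases them by an amount in $[0,B+T]$.

Let $\Phi^\pm_{R,T}(\rho)=R^{-k}\,\mathbb EF_\lambda^{\pm,T}([0,R)^k,\omega)$ for a Poisson process $\omega$ of intensity $\rho$. These functions are nondecreasing, $(B+T)$-Lipschitz and at most $B\rho$. By scaling and Claim 2,

$$\lim_{R\to\infty}\lim_{T\to\infty}\Phi^\pm_{R,T}(\rho)=\lim_{R\to\infty}\rho\,\varphi^\pm_{R\rho^{1/k}}(\lambda\rho^{3/k})=\Phi(\rho).$$

A diagonal sequence of pairs $(R,T)$ gives convergence at all rational $\rho$, and monotonicity makes it locally uniform. The densities $q_h$ are uniformly integrable. So we can fix $R$ and $T$ with

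$$\sup_{h\in\mathcal E}\int_Z\big|\Phi^\pm_{R,T}(q_h)-\Phi(q_h)\big|\le\varepsilon. \tag{4}$$

**Bracketing.** Tile $\mathbb R^k$ by half-open cubes $Q$ of side $RN^{-1/k}$ and put $t_N=\lambda N^{-3/k}$. For the labelled codes $\omega=\{(h(x_i),y_i)\}$, let

$$S^\pm=\sum_QF_{t_N}^{\pm,T}(Q,\omega\cap Q).$$

We have $NL_N(h)=\min_g\big[\sum_i\ell(g(h(x_i)),y_i)+t_N\|g\|^2\big]$. Apply Claim 1(a) to the minimizer and restrict to the disjoint cubes $Q^+$. Apply Claim 1(b) to a sum of near-minimizers of the restricted compactly supported problems. Together these give

$$S^-\le NL_N(h)\le(1+\varepsilon)S^++t_NC_\varepsilon T^2. \tag{5}$$

**Means.** Replacing one labelled point changes $S^\pm$ by at most $2(B+T)$. By coupling, $\mathbb ES^\pm/N$ is Lipschitz in the code density $q\in L^1(\mathbb R^k)$, uniformly in $N$.

Let $\bar q_N$ be obtained by averaging $q$ over each tile, so that $\bar q_N\to q$ in $L^1$. Replacing $q$ by $\bar q_N$ changes $\mathbb ES^\pm$ by $o(N)$. Replacing the sample size by a Poisson variable of mean $N$ changes it by $O(\sqrt N)$. After both replacements, the mean is exactly $N\int\Phi^\pm_{R,T}(\bar q_N)$ by scaling. Hence

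$$\mathbb ES^\pm/N\to\int\Phi^\pm_{R,T}(q_h). \tag{6}$$

By the Lipschitz bounds and relative compactness, this is uniform over $\mathcal E$.

**Uniform convergence.** McDiarmid's inequality for $S^\pm$, together with (4)–(6) and $S^+\le BN$, gives $c>0$ such that for large $N$

$$\sup_{h\in\mathcal E}\ \mathbb P\big(|L_N(h)-D(h)|>(B+4)\varepsilon\big)\le4e^{-cN}. \tag{7}$$

For any encoder, the optimal head has $\|g\|^2\le BN^\beta/\lambda=o(N^2)$. Convexity and the growth bound give $|\nabla\ell(u,y)|\le C(1+|u|)^9$. So $z\mapsto\ell(g(z),y)$ has Lipschitz constant $o(N^{10})$, and

$$|L_N(h)-L_N(h')|\le o(N^{10})\max_{i\le N}|h(x_i)-h'(x_i)|. \tag{8}$$

Take the net of Definition 1 at scale $N^{-10}$, which has $e^{o(N)}$ elements. Almost surely $\max_{i\le N}|x_i|\le N^{10}$ for large $N$. By (7) and (8), the value of $D$ at any encoder is within $2(B+4)\varepsilon+o(1)$ of its value at the nearest net point. A union bound, the Borel–Cantelli lemma and (8) now give

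$$\limsup_N\sup_{\mathcal E}|L_N-D|\le3(B+4)\varepsilon\quad\text{almost surely.}$$

Let $\varepsilon\to0$.

For the last assertion, any $L^1$ accumulation point $q$ of $q_{h_N}$ has $\int\Phi(q)\le\Phi(1)$. Strict convexity forces $q=1$. ∎

## B Proof of Theorem 2

Use the loss $\ell(u,y)=\operatorname{dist}(u,\Lambda_y)^{10}$. It satisfies Assumption 1, because the sets $\Lambda_y$ have no common point and no common recession direction in $U$. By Claim 2, as $t\downarrow0$ the ratio $\varphi(t)/t$ increases to a limit $C_*\in(0,\infty]$.

Let $\bar\rho$ bound all the densities and put $t=\lambda\bar\rho^{3/k}$. The formula for $\Phi$ gives

$$\frac{\varphi(t)}t\int q_h^\beta\ \le\ \frac{D(h)}\lambda\ \le\ C_*\int q_h^\beta,\qquad D(h)\le\varphi(t). \tag{9}$$

**Lower bound.** A head with unit margin has zero loss, so $\lambda N^{-\beta}M_N(h)\ge L_N(h)$. By Theorem 1, almost surely and uniformly in $h$,

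$$N^{-\beta}M_N(h)\ge\frac{\varphi(t)}t\int q_h^\beta-o(1). \tag{10}$$

**Upper bound.** Fix $h$, put $z_i=h(x_i)$, and let $g$ attain $L_N(h)$. Let $\delta_i$ be the shortest vector with $g(z_i)+\delta_i\in\Lambda_{y_i}$. Then

$$\sum_i|\delta_i|^{10}\le NL_N(h),\qquad\|g\|^2\le N^\beta L_N(h)/\lambda .$$

Let $r_i$ be half the distance from $z_i$ to its nearest neighbor. We have $\mathbb P(r_i\le s)\le CNs^k$. Since $15/4<k$, the variables

$$Y_N=N^{-1-15/(4k)}\sum_ir_i^{-15/4}$$

have bounded means.

Take a smooth function $\chi$ supported in the open unit ball of $\mathbb R^n$ with $\chi(0)=1$, and put $G=\sum_i\delta_i\,\chi((\cdot-z_i)/r_i)$. Then $g+G|_Z$ has unit margin on every example. The bumps have disjoint supports inside a fixed ball. Claim 1(b) and the Sobolev, Poincaré and Hölder inequalities give

$$\|G|_Z\|^2\le CJ(G)\le C\sum_i|\delta_i|^2r_i^{-3}\le CN^\beta L_N(h)^{1/5}Y_N^{4/5}.$$

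Therefore, with $C$ independent of $\lambda$,

$$\big(N^{-\beta}M_N(h)\big)^{1/2}\le\big(L_N(h)/\lambda\big)^{1/2}+CL_N(h)^{1/10}Y_N^{2/5}. \tag{11}$$

For one fixed $\lambda$, (11) shows that $N^{-\beta}M_N(h)$ is bounded in probability. Since (10) holds for every $t$, it follows that $C_*<\infty$. Now let $N\to\infty$ and then $\lambda\to0$ in (9)–(11). This proves the first assertion.

For the second, (10) is uniform in $h$. So for every fixed $h\in\mathcal E$,

$$C_*\int q_{h_N}^\beta\le N^{-\beta}M_N(h_N)+o_{\mathbb P}(1)\le C_*\int q_h^\beta+o_{\mathbb P}(1).$$

Taking $h$ with $\int q_h^\beta$ close to its infimum finishes the proof. ∎

## C Proof of Theorem 3

Take $r>10k$ large enough for the finitely many derivative bounds used in Claim 4.

Every $h\in\mathcal K_A$ is a diffeomorphism of $Z$, with $q_h=(p/\det\nabla h)\circ h^{-1}$. These densities are uniformly bounded and equicontinuous. A bounded set in $C^r(Z)$ has $\varepsilon$-nets of size $\exp(O(\varepsilon^{-k/r}))$ [13]. So $\mathcal K_A$ is admissible.

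A change of variables gives

$$D(h)=\mathbb E\,\Gamma\Big(\frac{\prod_j\partial_jh_j(x)}{p(x)}\Big). \tag{12}$$

This expression is defined and continuous on autoregressive encoders in the $C^1$ topology. We need two further claims.

**Claim 4.** *There are $\tau_0,C>0$, independent of $N$ and of the sample, with the following property. If $(h,a)$ is stationary over a convex class $\mathcal E\subset\mathcal K_A$ and $h'\in\mathcal E$, then*

$$L_N\big(h+\tau(h'-h)\big)\ge L_N(h)-C\tau^2\qquad(0\le\tau\le\tau_0).$$

**Claim 5.** *Let $h$ be a $C^1$ autoregressive encoder, and let $h^{(j)}$ be obtained by replacing $h_j$ with $h_j^*$. If $D(h^{(j)})\ge D(h)$ for all $j$, then $h=h^*$.*

An encoder with a uniform code minimizes $D$. So Claim 5 also shows that $h^*$ is the only autoregressive encoder with a uniform code.

*Proof of Claim 4.*

**A dual bound.** Put $\mu=\lambda N^{-\beta}$, $z_i=h(x_i)$, $g=g_a$ and $u_i=g(z_i)$. Stationarity in $a$ means that $a$ is optimal for $h$, and that

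$$g=\sum_i\alpha_iK(z_i,\cdot),\qquad\alpha_i=-\frac{\nabla\ell(u_i,y_i)}{2\mu N}.$$

Let $v=(h'-h)\circ h^{-1}$ and $z_i^\tau=z_i+\tau v(z_i)$, and define

$$E(\tau)=\sum_{i,j}\langle\alpha_i,\alpha_j\rangle K(z_i^\tau,z_j^\tau).$$

Then $E(0)=\|g\|^2=\sum_i\langle\alpha_i,u_i\rangle$ and $\mu E(0)\le B$. For any $g'\in\mathcal H$, convexity of the loss gives

$$\frac1N\sum_i\ell(g'(z_i^\tau),y_i)\ge\frac1N\sum_i\ell(u_i,y_i)+2\mu E(0)-2\mu\sum_i\langle\alpha_i,g'(z_i^\tau)\rangle .$$

Add $\mu\|g'\|^2$ and use $\|g'\|^2-2\sum_i\langle\alpha_i,g'(z_i^\tau)\rangle\ge-E(\tau)$. This yields

$$L_N\big(h+\tau(h'-h)\big)\ge L_N(h)-\mu\big(E(\tau)-E(0)\big).$$

The derivative in the definition of stationarity equals $-\mu E'(0)$, so $E'(0)\le0$. It therefore suffices to prove

$$|E''(\tau)|\le CE(0)\qquad(0\le\tau\le\tau_0). \tag{13}$$

**A negative Sobolev norm.** We may treat each output coordinate separately. Put $\alpha=\sum_i\alpha_i\delta_{z_i}$ and $s=(k+3)/2$. Claim 1(b) and Sobolev embedding give $|\alpha(G)|\le CE(0)^{1/2}\|G\|_{H^m(\mathbb R^n)}$ for all $G\in C_c^\infty$. Hence

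$$\|\alpha\|^2_{H^{-s}(\mathbb R^k)}\le CE(0). \tag{14}$$

For $n=k$ this is immediate. For $n=k+1$, it follows by integrating the weight $(1+|\xi|^2)^{-m}$ over the last frequency.

**The second derivative.** Extend $v$ to a smooth function supported in a fixed ball of $\mathbb R^k$, with $C^r$ norm bounded in terms of $A$ and $k$. Choose $\tau_0\le1$, depending only on this bound, with $\tau_0\sup\|\nabla v\|\le\frac12$. Write

$$v(z)-v(z-\zeta)=V(z,\zeta)\zeta,\qquad V(z,\zeta)=\int_0^1\nabla v(z-\theta\zeta)\,d\theta .$$

By (1),

$$E''(\tau)=\frac{|\alpha(v)|^2}k+c_0\sum_{i,j}\alpha_i\alpha_j\,e(z_i,z_i-z_j),\qquad e(z,\zeta)=\chi(\zeta)\,\partial_\tau^2\big|(I+\tau V(z,\zeta))\zeta\big|^3,$$

where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-1,1]^k$. The first term is at most $C\|v\|_{H^s}^2\|\alpha\|^2_{H^{-s}}$.

For the second term, the function $(V,\zeta)\mapsto\partial_\tau^2|(I+\tau V)\zeta|^3$ is homogeneous of degree $3$ in $\zeta$. It is smooth where $\zeta\ne0$ and $\|\tau V\|\le\frac12$. Consequently

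$$|\partial_z^\gamma\partial_\zeta^\nu e(z,\zeta)|\le C_{\gamma\nu}|\zeta|^{3-|\nu|}.$$

Let $\hat e(z,\xi)$ be the Fourier transform of $e$ in $\zeta$. For $|\xi|\ge1$, split the integral smoothly at $|\zeta|\approx1/|\xi|$. Bound the inner part directly and integrate the outer part by parts. This gives

$$|\partial_z^\gamma\partial_\xi^\nu\hat e(z,\xi)|\le C'_{\gamma\nu}(1+|\xi|)^{-k-3-|\nu|}.$$

So $e(z,z-z')$ is the kernel of a pseudodifferential operator with symbol in $S^{-2s}_{1,0}$. Such an operator is bounded from $H^{-s}$ to $H^s$, with a norm controlled by finitely many of the constants $C'_{\gamma\nu}$ [11, Theorem 18.1.13]. For $r=r(k)$ large, these constants depend only on $A$ and $k$.

The second term is therefore also at most $C\|\alpha\|^2_{H^{-s}}$ in absolute value. Together with (14), this proves (13). ∎

*Proof of Claim 5.* We use downward induction on $j$. Suppose that $h_i=h_i^*$ for all $i>j$, which is vacuous for $j=k$. The argument of $\Gamma$ in (12) is then $\Delta\,\Xi$, where

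$$\Delta=\prod_{i<j}\frac{\partial_ih_i}{p(x_i\mid x_{<i})},\qquad\Xi=\frac{\partial_jh_j}{p(x_j\mid x_{<j})}.$$

The factor $\Delta$ is positive and depends only on $x_{<j}$. Moreover $\mathbb E[\Xi\mid x_{<j}]=\int_0^1\partial_jh_j\,dx_j=1$. By the conditional Jensen inequality,

$$D(h)=\mathbb E\,\Gamma(\Delta\Xi)\ge\mathbb E\,\Gamma(\Delta)=D(h^{(j)}).$$

By hypothesis, equality holds. Strict convexity of $\Gamma$ forces $\Xi=1$. Both $h_j$ and $h_j^*$ vanish at $x_j=0$, so $h_j=h_j^*$. ∎

*Proof of Theorem 3.* Work on the event of probability one on which $\sup_{\mathcal K_A}|L_N-D|\to0$. Let $(h_N,a_N)$ be stationary. By the Arzelà–Ascoli theorem, it suffices to show that every $C^1$ accumulation point $h$ of $h_N$ equals $h^*$.

Fix $j$, and let $h_N'$ be $h_N$ with its $j$-th coordinate replaced by that of $h_N^*$. Then $h_N'\in\mathcal E_N$, because $\mathcal E_N$ is a product. Apply Claim 4 and pass to the limit along the subsequence:

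$$D\big(h+\tau(h^{(j)}-h)\big)\ge D(h)-C\tau^2\qquad(0\le\tau\le\tau_0).$$

So the left side has a nonnegative right derivative at $\tau=0$. Only one coordinate varies with $\tau$, so the argument of $\Gamma$ in (12) is affine in $\tau$, and the left side is convex on $[0,1]$. Hence $D(h^{(j)})\ge D(h)$ for every $j$, and Claim 5 gives $h=h^*$.

Finally, $C^1$ convergence implies that $\det\nabla h_N\to\det\nabla h^*=p$ uniformly. ∎
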